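\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pd}{\mathbb{P}}
\newcommand{\sym}{\mathbb{H}}
\newcommand{\vw}{\bm{w}}
\newcommand{\Xs}{X_\star}
\newcommand{\nlsum}{\sum\nolimits}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\title{Computing Brascamp--Lieb Constants\\ by Comparison with a Linear Iteration}
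\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the regularized fixed-point iteration of Weber and Sra approximates the Brascamp--Lieb constant of a simple datum to within a factor $1+\epsilon$ in $O(\log\frac1\epsilon)$ steps. One linear map bounds both the iterates and their inverses, and its spectral gap gives the rate. The bound is explicit, holds from every starting point, and remains true without regularization. A planar example shows that its dependence on the gap cannot be removed.
\end{abstract}

\section{Introduction}
The inequalities of \citet{BL} place those of H\"older, Young and Loomis--Whitney in a single family. They are closely tied to subadditivity of entropy \citep{carlen} and to robust subspace recovery \citep{hardt}. Each member of the family is specified by finitely many linear maps and exponents.

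\begin{defn}[Brascamp--Lieb constant]
A \emph{datum} $(\Ac,\vw)$ consists of surjective linear maps $A_j:\R^d\to\R^{d_j}$ and weights $w_j>0$, for $1\le j\le m$. Its constant $\BL(\Ac,\vw)$ is the least $C\in(0,\infty]$ such that
\[
\int_{\R^d}\prod_j f_j(A_jx)^{w_j}\,dx\le C\prod_j\Bigl(\int_{\R^{d_j}}f_j\Bigr)^{w_j}
\]
for all integrable $f_j\ge0$. The datum is \emph{feasible} if this constant is finite.
\end{defn}

\begin{prob}\label{prob:BL}
Given a feasible datum and $\epsilon\in(0,1]$, find a number $C$ with
\[
\BL(\Ac,\vw)\le C\le(1+\epsilon)\,\BL(\Ac,\vw).
\]
\end{prob}

For simple data (Definition~\ref{def:simple}), this is known to be a minimization problem on the cone $\pd_d$ of positive definite matrices \citep{BCCT,SVY}.

\begin{prop}\label{prop:F}
For a simple datum, the function
\begin{equation}\label{eq:F}
F(X):=\nlsum_j w_j\log\det(A_jXA_j^*)-\log\det X
\end{equation}
has a minimizer $\Xs\in\pd_d$, and $\BL(\Ac,\vw)=e^{-F(\Xs)/2}$.
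\end{prop}

\citet{WS} proposed to minimize $F$ by iterating
\begin{equation}\label{eq:G}
G_\mu(X):=\Bigl(\mu I+\nlsum_j w_jA_j^*(A_jXA_j^*)^{-1}A_j\Bigr)^{-1},
\end{equation}
a regularized form of the map $G:=G_0$. Their main theorem states that, for simple data and suitable $\mu$, the iteration solves Problem~\ref{prob:BL} in
\begin{equation}\label{eq:WS}
O\Bigl(\log\bigl(\tfrac1\epsilon,\tfrac{\Delta}{\delta^{3/2}},\sqrt d,\tfrac1R\bigr)\Bigr)
\end{equation}
steps, that is, in a number of steps logarithmic in the listed quantities. Here $[\delta,\Delta]$ contains the eigenvalues of $\Xs$ and of the starting point, and $R$ bounds the iterates. This is the theorem we prove.

\subsection{Our approach}
In coordinates where $\Xs=I$, there is a linear map $\Phi$ such that
\[
G(Y)\preceq\Phi(Y)\qquad\text{and}\qquad G(Y)^{-1}\preceq\Phi(Y^{-1})\qquad\text{for all }Y\in\pd_d .
\]
Simplicity of the datum gives $\Phi$ a spectral gap, so $\Phi$ can preserve the Frobenius norms of two matrices only if they are parallel. The matrices $Y$ and $Y^{-1}$ always have inner product $d$, and they are parallel only when $Y$ is a minimizer. Hence each step decreases the Cauchy--Schwarz deficit
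\begin{equation}\label{eq:E}
\Ec(Y):=\norm{Y}\,\norm{Y^{-1}}-d .
\end{equation}
We show that it does so by a fixed factor, and that $\Ec$ bounds the error in $F$. Regularization adds only one term, through the triangle inequality. For the Sinkhorn algorithm on nonnegative matrices, the corresponding comparison and an equivalent potential are due to \citet{He}; see Section~\ref{sec:related}.

\subsection{Summary of contributions}
\begin{enumerate}
\item We prove \eqref{eq:WS} with explicit constants. Once the minimizer is given, the proof is elementary linear algebra. It needs no Thompson or Riemannian metric, fixed-point theorem, geodesic convexity or smoothness estimate.
\item We identify the constant left implicit in \eqref{eq:WS} as the reciprocal of a spectral gap of the datum. We show that no choice of $\mu$ allows it to be replaced by an absolute constant, or by a function of $d,\delta,\Delta,R$.
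\item The same proof covers $\mu=0$, arbitrary starting points, and the averaged and normalized iterations that \citet{WS} also consider.
\end{enumerate}

\subsection{Outline}
Section~\ref{sec:background} collects the classical facts we use. The results are stated in Section~\ref{sec:overview}, compared with earlier work in Section~\ref{sec:related}, and proved in Section~\ref{sec:proofs}. Section~\ref{sec:other} treats the two other iterations, and Section~\ref{sec:discussion} describes what remains open.

\section{Background and Notation}\label{sec:background}
\subsection{Positive definite matrices}
All matrices are real, and $A^*$ is the transpose of $A$. The space $\sym_d$ of symmetric $d\times d$ matrices carries the L\"owner order $\preceq$, the inner product $\ip UW=\tr(UW)$, and the Frobenius norm $\norm{\cdot}$. The second part of the next lemma is a standard case of an inequality of \citet{choi}.

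\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $0\preceq U\preceq W$, then $\norm U\le\norm W$.
\item[(b)] If $M\succ0$ and $V^*V=I$, then $(V^*MV)^{-1}\preceq V^*M^{-1}V$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), $\norm W^2-\norm U^2=\ip{W-U}{W+U}\ge0$. For (b), the matrix $M^{1/2}V(V^*MV)^{-1}V^*M^{1/2}$ is an orthogonal projection, so it is $\preceq I$. Multiply by $V^*M^{-1/2}$ on the left and by $M^{-1/2}V$ on the right.
\end{proof}

Since $\ip{Y}{Y^{-1}}=d$, the Cauchy--Schwarz inequality gives $\Ec(Y)\ge0$ on $\pd_d$, with equality exactly at the multiples of $I$.

\subsection{Brascamp--Lieb inequalities}
\begin{defn}[Simple data]\label{def:simple}
A datum is \emph{simple} if $\sum_jw_jd_j=d$ and $\dim H<\sum_jw_j\dim(A_jH)$ for every subspace $H$ other than $\{0\}$ and $\R^d$.
\end{defn}

Equivalently, the datum is feasible and has no critical subspace \citep[Theorem~1.15]{BCCT}. Like \citet{WS}, we start from the following classical theorem, which turns Problem~\ref{prob:BL} into a finite-dimensional problem with an optimum.

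\begin{theorem}[\citealp{lieb}; {\citealp[Theorems~1.9 and~1.13]{BCCT}}]\label{thm:lieb}
For a simple datum,
\[
\BL(\Ac,\vw)^{-2}=\min_{Z_j\in\pd_{d_j}}\frac{\det\bigl(\sum_jw_jA_j^*Z_jA_j\bigr)}{\prod_j(\det Z_j)^{w_j}},
\]
and this minimum is attained and positive.
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:F}]
For $M\in\pd_n$, the minimum of $\tr(MX)-\log\det X$ over $X\in\pd_n$ is $n+\log\det M$, attained at $M^{-1}$. Apply this to
\[
L(X,Z):=\nlsum_jw_j\bigl(\tr(Z_jA_jXA_j^*)-\log\det Z_j\bigr)-\log\det X-d .
\]
Minimizing over $X$ gives the logarithm of the quotient in Theorem~\ref{thm:lieb}, so $L$ attains the minimum $-2\log\BL(\Ac,\vw)$. Minimizing over $Z$ gives $F(X)$, so $F$ attains the same minimum.
\end{proof}

\begin{rmk}
\citet{WS} write \eqref{eq:F} and \eqref{eq:G} with $A_j$ and $A_j^*$ interchanged, and in places assume $\sum_jw_j=1$. We do not make that assumption. Together with $\sum_jw_jd_j=d$, it forces every $A_j$ to be invertible, and then $F$ is constant and no iteration is needed.
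\end{rmk}

\section{Overview of our results}\label{sec:overview}
Fix a simple datum and a minimizer $\Xs$. Since $\nabla F(X)=G(X)^{-1}-X^{-1}$, we have $G(\Xs)=\Xs$. We pass to the associated geometric datum \citep{BCCT} by setting
\begin{equation}\label{eq:B}
B_j:=(A_j\Xs A_j^*)^{-1/2}A_j\Xs^{1/2},\qquad P_j:=B_j^*B_j .
\end{equation}
Then $B_jB_j^*=I$, so each $P_j$ is an orthogonal projection. The equation $G(\Xs)=\Xs$ becomes
\begin{equation}\label{eq:iso}
\nlsum_jw_jP_j=I .
\end{equation}
The linear map with which we compare $G_\mu$ is
\[
\Phi:\sym_d\to\sym_d,\qquad\Phi(U):=\nlsum_jw_jP_jUP_j .
\]

\begin{lem}\label{lem:gap}
The map $\Phi$ is self-adjoint, its eigenvalues lie in $[0,1]$, and its fixed points are exactly the multiples of $I$.
\end{lem}

Let $\lambda<1$ be the second largest eigenvalue of $\Phi$, with $\lambda=0$ if $d=1$. We call
\[
\gamma:=1-\lambda^2\in(0,1]
\]
the \emph{gap}. It depends only on the datum (Section~\ref{sec:datum}). Finally, for $0<\delta\le\Delta$, let $D_{\delta,\Delta}:=\{X:\delta I\preceq X\preceq\Delta I\}$.

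\begin{theorem}\label{thm:main}
Let $(\Ac,\vw)$ be simple, let $X_0,\Xs\in D_{\delta,\Delta}$, and put $R:=\Delta^2/\delta$. For every $\mu\ge0$, the iterates $X_{k+1}=G_\mu(X_k)$ satisfy $X_k\preceq RI$ and
\begin{equation}\label{eq:main}
F(X_k)-F(\Xs)\le\frac{d\Delta^2}{\delta^2}\Bigl(1-\frac\gamma2\Bigr)^k+\frac{2\mu dR}{\gamma}.
\end{equation}
In particular, $C:=(1+\epsilon)e^{-F(X_k)/2}$ solves Problem~\ref{prob:BL} whenever
\begin{equation}\label{eq:choice}
0\le\mu\le\frac{\gamma\epsilon}{4dR}\qquad\text{and}\qquad k\ge\frac2\gamma\log\frac{2d\Delta^2}{\epsilon\,\delta^2}.
\end{equation}
\end{theorem}

One may always take $\delta\le1$, and then the threshold for $k$ is at most
\[
\frac4\gamma\Bigl(\log\frac2\epsilon+\log\frac{\Delta}{\delta^{3/2}}+\log\sqrt d\Bigr).
\]
This is \eqref{eq:WS}, with $R$ entering only through $\mu$. The factor $1/\gamma$ is not displayed in \eqref{eq:WS}, but it has to be part of the implied constant.

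\begin{prop}\label{prop:lower}
For every $\gamma\in(0,\frac12]$ there is a simple datum with gap $\gamma$, dimension $d=2$ and a minimizer $\Xs\in D_{1/4,1}$, for which the iterates from $X_0=I$ satisfy
\[
F(X_k)-F(\Xs)\ge\frac\gamma6(1-\gamma)^k\qquad\text{for all }\mu\ge0\text{ and }k\ge0 .
\]
\end{prop}

The inequality $C\ge\BL(\Ac,\vw)$ requires $F(X_k)-F(\Xs)\le2\epsilon$. Since $1-\gamma\ge e^{-2\gamma}$, these data need at least $\frac1{2\gamma}\log\frac{\gamma}{12\epsilon}$ steps, although they all share the same $d,\delta,\Delta,R$. So \eqref{eq:WS} would be false with an absolute implied constant, and the coefficient of $\log\frac1\epsilon$ in \eqref{eq:choice} is optimal up to a factor of four.

\section{Related work}\label{sec:related}
\citet{GGOW} compute Brascamp--Lieb constants by reduction to operator scaling, with a running time polynomial in $1/\epsilon$. For operator scaling, the second-order method of \citet{AGLOW} has polylogarithmic dependence on $1/\epsilon$, and \citet{KLR} prove linear convergence of a gradient method on nearly balanced inputs with a spectral gap. \citet{FM} prove linear convergence of Tyler's iteration, the rank-one, equal-weight case of $G$. They derive geodesic strong convexity from quantum expansion and combine it with a descent lemma.

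In nonlinear Perron--Frobenius theory, \citet{AGN} deduce geometric convergence of the orbits of a nonexpansive map from its derivative at a fixed point. Such rates are asymptotic and do not give an explicit count like \eqref{eq:choice}. \citet[Corollary~3.6]{lins} proves convergence of averaged order-preserving maps, without a rate.

\citet{WS} argue that $G_\mu$ contracts the Thompson metric. They then pass to Frobenius distance by a norm inequality, and to function values by a Lipschitz bound on the gradient. We use none of these steps, and there are two obstacles to completing that route. First, it measures distance to a fixed point of $G_\mu$. For $\mu>0$ there is none in $\pd_d$, because
\[
\tr\bigl(XG_\mu(X)^{-1}\bigr)=d+\mu\tr X>d .
\]
Second, the contraction factor obtained there is $1-O(\mu)$ with $\mu$ of order $\epsilon$, which would give a count of order $\frac1\epsilon\log\frac1\epsilon$.

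The work closest to our proof is \citet[Theorem~1.1]{He}, a bound of the same shape as \eqref{eq:choice} for scaling a nonnegative matrix to be doubly stochastic. That paper bounds the Sinkhorn update and its reciprocal, entry by entry, by one Markov operator. It then uses a scalar moment inequality to contract the potential $\langle y^2\rangle\langle y^{-2}\rangle-1$, where $\langle\cdot\rangle$ averages the entries of a positive vector. This potential equals $(1+\Ec(\diag y)/d)^2-1$, and the contraction factor corresponds to ours, so the strategy should be credited to that paper. What we add is its noncommutative form for Brascamp--Lieb data, the treatment of $\mu>0$, and the lower bound. We also replace the moment inequality by Lemma~\ref{lem:two}, which uses only the Euclidean geometry of two vectors and contracts $\Ec$ itself.

\section{Proofs of the results}\label{sec:proofs}
\subsection{The linear map $\Phi$}
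\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Each map $U\mapsto P_jUP_j$ is an orthogonal projection of $\sym_d$, so $\Phi$ is self-adjoint with nonnegative eigenvalues. By \eqref{eq:iso}, we have $\Phi(I)=I$ and $\norm U^2=\sum_jw_j\norm{UP_j}^2$. Therefore
\[
\norm U^2-\ip U{\Phi(U)}=\nlsum_jw_j\norm{(I-P_j)UP_j}^2\ge0,
\]
and the eigenvalues are at most $1$.

Suppose $\Phi(U)=U$. Then $UP_j=P_jUP_j$ is symmetric, so $U$ commutes with every $P_j$. So does the orthogonal projection $Q$ onto an eigenspace $H$ of $U$. Thus $P_jQ$ is a projection with range $P_jH$, and
\[
\dim H=\tr Q=\nlsum_jw_j\tr(P_jQ)=\nlsum_jw_j\dim(P_jH)=\nlsum_jw_j\dim(A_j\Xs^{1/2}H).
\]
Simplicity, applied to $\Xs^{1/2}H$, forces $H=\R^d$. Hence $U$ is a multiple of $I$.
\end{proof}

\begin{lem}\label{lem:two}
For all $U,W\in\pd_d$,
\[
\norm{\Phi(U)}\,\norm{\Phi(W)}-\ip UW\le\Bigl(1-\frac\gamma2\Bigr)\bigl(\norm U\,\norm W-\ip UW\bigr).
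\]
\end{lem}
\begin{proof}
By homogeneity we may assume $\norm U=\norm W=1$. Put $r:=\ip UW\ge0$ and $N:=I/\sqrt d$. Lemma~\ref{lem:gap} and the spectral theorem give
\[
\norm{\Phi(U)}^2\le1-\gamma+\gamma\ip UN^2,
\]
and likewise for $W$. The Gram matrix of $U$ and $W$ has largest eigenvalue $1+r$, and $\norm N=1$, so $\ip UN^2+\ip WN^2\le1+r$. Hence
\[
\norm{\Phi(U)}\,\norm{\Phi(W)}\le\frac{\norm{\Phi(U)}^2+\norm{\Phi(W)}^2}{2}\le1-\gamma+\frac\gamma2(1+r)=r+\Bigl(1-\frac\gamma2\Bigr)(1-r).\qedhere
\]
\end{proof}

\subsection{Non-asymptotic convergence of $G_\mu$}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $Y_k:=\Xs^{-1/2}X_k\Xs^{-1/2}$. Substituting \eqref{eq:B} in \eqref{eq:G} and \eqref{eq:F} gives
\begin{align}
Y_{k+1}^{-1}&=\mu\Xs+\nlsum_jw_jB_j^*(B_jY_kB_j^*)^{-1}B_j,\label{eq:Y}\\
F(X_k)-F(\Xs)&=\nlsum_jw_j\log\det(B_jY_kB_j^*)+\log\det Y_k^{-1}.\label{eq:FY}
\end{align}

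\paragraph{Comparison with $\Phi$.} We claim that
\begin{equation}\label{eq:compare}
Y_{k+1}^{-1}\preceq\Phi(Y_k^{-1})+\mu\Xs\qquad\text{and}\qquad Y_{k+1}\preceq\Phi(Y_k).
\end{equation}
Lemma~\ref{lem:basic}(b) with $V=B_j^*$ gives $(B_jY_kB_j^*)^{-1}\preceq B_jY_k^{-1}B_j^*$, and inserting this in \eqref{eq:Y} proves the first inequality. For the second, let $V$ be the block column with blocks $\sqrt{w_j}B_j$, and let $M$ be block diagonal with blocks $(B_jY_kB_j^*)^{-1}$. Then $V^*V=I$ by \eqref{eq:iso}, and $Y_{k+1}^{-1}\succeq V^*MV$ by \eqref{eq:Y}. The same lemma now gives
\[
Y_{k+1}\preceq(V^*MV)^{-1}\preceq V^*M^{-1}V=\Phi(Y_k).
\]

\paragraph{Contraction of $\Ec$.} Taking norms in \eqref{eq:compare} by Lemma~\ref{lem:basic}(a), we get
\[
\norm{Y_{k+1}^{-1}}\le\norm{\Phi(Y_k^{-1})}+\mu\norm{\Xs},\qquad
\norm{Y_{k+1}}\le\norm{\Phi(Y_k)}\le\norm{Y_k}\le\dots\le\norm{Y_0}.
\]
Multiply these bounds and apply Lemma~\ref{lem:two} to $Y_k$ and $Y_k^{-1}$, whose inner product is $d$:
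\begin{equation}\label{eq:rec}
\Ec(Y_{k+1})\le\Bigl(1-\frac\gamma2\Bigr)\Ec(Y_k)+\mu\norm{\Xs}\,\norm{Y_0}.
\end{equation}

\paragraph{Error in $F$.} Give each eigenvalue of $B_jY_kB_j^*$ the weight $w_j/d$. These weights sum to $1$ over all $j$, and by \eqref{eq:iso} the weighted mean of the eigenvalues is $\frac1d\tr Y_k$. Apply concavity of the logarithm to both terms of \eqref{eq:FY}, and then use $\tr U\le\sqrt d\,\norm U$:
\begin{equation}\label{eq:error}
F(X_k)-F(\Xs)\le d\log\frac{\tr Y_k}{d}+d\log\frac{\tr Y_k^{-1}}{d}\le d\log\frac{\norm{Y_k}\,\norm{Y_k^{-1}}}{d}\le\Ec(Y_k).
\end{equation}

\paragraph{Constants.} Since $X_0,\Xs\in D_{\delta,\Delta}$, both $Y_0$ and $Y_0^{-1}$ are $\preceq(\Delta/\delta)I$. Thus $\Ec(Y_0)\le d\Delta^2/\delta^2$ and $\norm{\Xs}\,\norm{Y_0}\le dR$. Iterating \eqref{eq:rec} and using \eqref{eq:error} proves \eqref{eq:main}. As $\Phi$ preserves the order and fixes $I$, \eqref{eq:compare} also gives $Y_k\preceq(\Delta/\delta)I$, so $X_k\preceq RI$.

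Under \eqref{eq:choice}, each term on the right of \eqref{eq:main} is at most $\epsilon/2$. By Proposition~\ref{prop:F},
\[
e^{-\epsilon/2}\,\BL(\Ac,\vw)\le e^{-F(X_k)/2}\le\BL(\Ac,\vw).
\]
Multiplying by $1+\epsilon$, which is at least $e^{\epsilon/2}$ for $\epsilon\le1$, completes the proof.
\end{proof}

\subsection{Dependency on the input datum}\label{sec:datum}
We first check that $\gamma$ does not depend on the choice of $\Xs$. If $X_0$ is any fixed point of $G$, then \eqref{eq:rec} with $\mu=0$ gives $\Ec(Y_0)=0$, so $X_0$ is a multiple of $\Xs$. Since $F$ is invariant under scaling, the fixed points of $G$ and the minimizers of $F$ both form the ray through $\Xs$. The matrices \eqref{eq:B} are constant along this ray.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $\sigma:=(1-\gamma)^{1/4}$, and define $c>s>0$ by $c^2+s^2=1$ and $c^2-s^2=\sigma$. Take four maps of rank one:
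\[
B_{1,2}:=(c,\pm s),\qquad B_{3,4}:=(s,\pm c),\qquad A_j:=B_j\diag(2,1),\qquad w_j:=\tfrac12 .
\]
Their kernels are distinct, so $\sum_jw_j\dim(A_jH)\ge\frac32$ for every line $H$, and the datum is simple. With $J:=\diag(1,-1)$ and $P_j=B_j^*B_j$, we have
\[
P_1+P_2=I+\sigma J,\qquad P_3+P_4=I-\sigma J .
\]
Hence $\Xs:=\diag(\frac14,1)=\frac58(I-\frac35J)$ is a fixed point of $G$, and so a minimizer, and the $B_j$ agree with \eqref{eq:B}. The map $\Phi$ multiplies $J$ by $\sigma^2$, and it multiplies $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ by $4c^2s^2=1-\sigma^2<\sigma^2$. The gap is therefore $1-\sigma^4=\gamma$.

Suppose that $Y_k=a(I+u_kJ)$ with $a>0$ and $0<u_k\le\frac35$. This holds for $Y_0=\Xs^{-1}$, with $u_0=\frac35$. Then $B_jY_kB_j^*$ equals $a(1+\sigma u_k)$ for $j=1,2$ and $a(1-\sigma u_k)$ for $j=3,4$, so \eqref{eq:Y} reads
\[
Y_{k+1}^{-1}=\frac{5\mu}{8}\Bigl(I-\frac35J\Bigr)+\frac{I-\sigma^2u_kJ}{a(1-\sigma^2u_k^2)}.
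\]
Since $(I-uJ)^{-1}=(I+uJ)/(1-u^2)$, the matrix $Y_{k+1}$ has the same form as $Y_k$, with $u_{k+1}$ a convex combination of $\frac35$ and $\sigma^2u_k$. By induction, $\frac35\sigma^{2k}\le u_k\le\frac35$ for every $\mu\ge0$. Finally, \eqref{eq:FY} gives
\[
F(X_k)-F(\Xs)=\log\frac{1-\sigma^2u_k^2}{1-u_k^2}\ge(1-\sigma^2)u_k^2\ge\frac\gamma2\cdot\frac9{25}(1-\gamma)^k\ge\frac\gamma6(1-\gamma)^k.\qedhere
\]
\end{proof}

\section{Other Picard iterations}\label{sec:other}
\citet{WS} also state a convergence theorem for an averaged iteration. It follows from the same comparison.

\begin{cor}
For a simple datum, any $t\in(0,1]$ and any $X_0\in\pd_d$, the sequence $X_{k+1}=(1-t)X_k+tG(X_k)$ converges to a minimizer of $F$.
\end{cor}
\begin{proof}
Matrix inversion is convex, by Lemma~\ref{lem:basic}(b) with $M$ block diagonal and $V$ the column with blocks $\sqrt{1-t}\,I$ and $\sqrt t\,I$. So \eqref{eq:compare} holds for this sequence with $\mu=0$ and with $(1-t)\,\mathrm{id}+t\Phi$ in place of $\Phi$. This map also has the properties in Lemma~\ref{lem:gap}, so Lemma~\ref{lem:two} applies with its own gap. As before, $\Ec(Y_k)\to0$ geometrically, and both $\norm{Y_k}$ and $\norm{Y_k^{-1}}$ are nonincreasing. Thus $(Y_k)$ stays in a compact subset of $\pd_d$, and every limit point is a positive multiple of $I$ with norm $\lim_k\norm{Y_k}$. There is only one such matrix, so $X_k$ converges to a multiple of $\Xs$.
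\end{proof}

They further consider dividing $G(X)$ by its norm after each step, and leave the rate of that iteration open. Because $G(aX)=aG(X)$ and $F(aX)=F(X)$ for $a>0$, normalization does not change the values $F(X_k)$. Hence \eqref{eq:main} holds for it with $\mu=0$.

\section{Discussion}\label{sec:discussion}
Theorem~\ref{thm:main} shows that a small regularization is harmless and that none is needed. Any $X_0\in\pd_d$ lies with $\Xs$ in some $D_{\delta,\Delta}$, so one can iterate $G$ from the identity without knowing $\delta$, $\Delta$ or $\gamma$. These constants are needed only to fix the number of steps in advance.

The theorem does not give a running time polynomial in the bit length of the datum and $\log\frac1\epsilon$, and no such bound holds for this iteration. To see this, take $s=2n/(n^2+1)$ and $c=(n^2-1)/(n^2+1)$, with $n$ a large integer, in the proof of Proposition~\ref{prop:lower}. The datum has $O(\log n)$ bits and $\gamma=\Theta(n^{-2})$, so accuracy $\epsilon=\gamma/100$ takes $\Omega(n^2)$ steps from the identity. It would be useful to identify natural classes of data whose gap can be bounded below without first computing $\Xs$.

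\end{document}
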